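\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\Ab}{\overline{\mathbf{A}}}
\newcommand{\Xb}{\overline{\mathbf{X}}}

\begin{document}
\title{The Exact Stability Threshold and Steady-State Error of Decentralized Sparse Multitask RLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many networked estimation problems, each node seeks its own sparse weight vector, and neighboring vectors are similar. Cao and Liu proposed a decentralized online subgradient method for the corresponding recursive least squares (RLS) problem. They bounded its mean error after replacing the random correlation matrices by their expectations. In this work, the method is analyzed without that approximation. We first determine, for every moment order $p>0$, every graph and every nondegenerate i.i.d. input law, the exact step size threshold for stability of the $p$-th moment as the forgetting factor tends to one. The threshold is given by a large deviation formula. For Gaussian inputs and fixed regularization, the mean square threshold is about $27\%$ of the step size previously allowed. Below the threshold, we sharpen the earlier error bound, remove its condition on the node degrees, and find the exact leading terms of the bias and of the mean square deviation. We further prove a bound for finite memory, with absolute constants, that quantifies the gains from sparsity and cooperation. An example with bounded inputs shows that the mean error can diverge under the earlier step size condition.
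\end{abstract}

\section{Introduction}

Adaptive networks estimate unknown parameters from streaming data through exchanges between neighbor nodes. When the nodes have different but related parameters, the problem is called multitask, and it is commonly treated by regularization over the graph \cite{chen,nassif,zgheib}. The algorithms in these works are of least mean squares (LMS) or stochastic gradient type, so each update uses only the newest sample. Cao and Liu \cite{cao} formulated a sparse multitask recursive least squares (RLS) problem and proposed an online subgradient method that needs no matrix inversion. With one node and no regularization, the method is a constant step size form of the recursive inverse filter \cite{ahmad}. The main theorem of \cite{cao} bounds its asymptotic mean error.\footnote{A later journal version \cite{caoj} also reports mean square upper bounds. We have not examined its proofs, and our comments concern the arXiv text \cite{cao}.}

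The proof of that theorem replaces each exponentially weighted correlation matrix by its expectation. Similar approximations appear in the analyses of distributed RLS \cite{mateos} and of $\ell_1$-RLS \cite{gao}. For a fixed forgetting factor, however, these matrices keep fluctuating, and the rigorous results known to us do not cover the resulting recursion. The 2026 tracking bounds of Ul Abrar, Michelusi and Larsson \cite{abrar} for discounted costs require each sample loss to be uniformly smooth and strongly convex, which fails for a squared residual in dimension two or more. The stability theory of \cite{gan} concerns a diffusion least squares algorithm, which has no step size. For stochastic gradient descent, the exact mean square threshold is known \cite{mulayoff}, and so is the dependence of the admissible step size on the moment order \cite{durmus}. Those results use the independence of successive Hessians, whereas successive RLS Hessians are nearly equal.

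This paper treats the actual random recursion. Its contributions are as follows.
\begin{itemize}
\item We find the exact stability threshold \eqref{threshold} for every moment order, as the forgetting factor tends to one (Theorem \ref{main}). Below the threshold the moment is bounded, and above it the moment grows exponentially.
\item Below the first moment threshold, we prove a sharper form of the bound in \cite{cao}. No condition on the degrees is needed, and under strong cooperation every local correlation matrix may be singular. We also obtain the exact leading terms of the bias and of the mean square deviation (Theorem \ref{exact}).
\item Under explicit conditions on the memory and the step size, we prove a mean square bound that improves with sparsity and cooperation (Theorem \ref{sparse}). The bound in \cite{cao} treats both regularizers only as sources of bias.
\item We show by example that the step size condition of \cite{cao} does not imply a bounded mean error. A smaller range of step sizes is therefore unavoidable.
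\end{itemize}

Section II states the problem. Section III derives the threshold, and Section IV studies the steady-state error. Section V evaluates the threshold for Gaussian inputs and presents the example. Section VI concludes.

\section{The Statement of the Problem}

Consider an undirected simple graph with $N$ nodes, and let $\Omega_n$ be the set of neighbors of node $n$. At time $t$, node $n$ observes $\m u_n(t)\in\mathbb R^M$ and $d_n(t)=\m u_n(t)^\T\wt_n+e_n(t)$. The cost at time $T$ is
\begin{equation*}
\sum_{n=1}^N\sum_{t=1}^T\lambda^{T-t}\big(d_n(t)-\m u_n(t)^\T\m w_n\big)^2+\beta\sum_{n=1}^N\sum_{m\in\Omega_n}\|\m w_n-\m w_m\|^2+\gamma\sum_{n=1}^N\|\m w_n\|_1,
\end{equation*}
where $0<\lambda<1$ and $\beta,\gamma>0$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\m y\|_{L^p}=(\E\|\m y\|^p)^{1/p}$. Let $\m R_n(T)=\sum_{t\le T}\lambda^{T-t}\m u_n(t)\m u_n(t)^\T$ and $\m p_n(T)=\sum_{t\le T}\lambda^{T-t}d_n(t)\m u_n(t)$. The subgradient method \cite[Algorithm 2]{cao} starts from $\m w_n(0)=\m 0$ and iterates
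\begin{align}\label{algo}
\m w_n(T)=\m w_n(T-1)-\alpha\Big[&2\m R_n(T)\m w_n(T-1)-2\m p_n(T)+\gamma\sgn\m w_n(T-1)\nonumber\\
&+4\beta\sum_{m\in\Omega_n}\big(\m w_n(T-1)-\m w_m(T-1)\big)\Big],
\end{align}
where $\alpha>0$ and $\sgn(0)$ is any fixed number in $[-1,1]$. The following assumptions hold throughout.

\begin{assump}
The weight vectors $\wt_n$ do not change with time.
\end{assump}
\begin{assump}
The tuples $(\m u_1(t),\dots,\m u_N(t))$ are i.i.d. in $t$, with finite $\m R_n=\E[\m u_n(t)\m u_n(t)^\T]$. Inputs at different nodes may be dependent.
\end{assump}
\begin{assump}
The noises are independent across nodes, i.i.d. in time and independent of the inputs. Each $e_n(t)$ has mean zero, variance $\sigma_n^2$ and finite moments of all orders.
\end{assump}

Put $D=NM$ and normalize the parameters by
\begin{equation*}
\eps=1-\lambda,\qquad \mu=2\alpha/\eps,\qquad \eta=2\beta\eps,\qquad \tau=\gamma\eps/2 .
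\end{equation*}
Let $\m L$ be the Kronecker product of the graph Laplacian with $\m I_M$. Stack the vectors $\m w_n(t)$, $\wt_n$ and $\m u_n(t)e_n(t)$ into $\m w(t),\wt,\bx(t)\in\mathbb R^D$. Define the block diagonal matrices $\m X(t)=\diag(\m u_n(t)\m u_n(t)^\T)$ and $\m R=\diag(\m R_n)$, and set
\begin{gather*}
\m S(T)=\eps\sum_{t=1}^T\lambda^{T-t}\m X(t),\qquad \bz(T)=\eps\sum_{t=1}^T\lambda^{T-t}\bx(t),\qquad \m G=\m R+\eta\m L,\\
\m A(T)=\m I-\mu(\m S(T)+\eta\m L),\qquad \Ab=\m I-\mu\m G,\qquad \rho=\|\Ab\| .
\end{gather*}
By \eqref{algo}, the error $\m f(T)=\m w(T)-\wt$ obeys the exact recursion
\begin{equation}\label{rec}
\m f(T)=\m A(T)\m f(T-1)+\mu\big[\bz(T)-\m b(T)\big],\qquad \m b(T)=\eta\m L\wt+\tau\sgn\m w(T-1).
\end{equation}

In this notation, Assumptions 4 and 5 of \cite{cao} read
\begin{equation}\label{oldcond}
\lambda_{\min}(\m R)>\eta\Big(\max_n|\Omega_n|-\min_n|\Omega_n|\Big),\qquad \mu<2/\|\m G\|,
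\end{equation}
and Theorem 1 of \cite{cao} asserts that
\begin{equation}\label{old}
\limsup_{T\to\infty}\|\E\m f(T)\|\le\frac{\sqrt N\alpha}{1-\rho}\Big(8\beta\max_n|\Omega_n|\max_n\|\wt_n\|+\gamma\sqrt M\Big).
\end{equation}
This was derived with $\Ab$ in place of $\m A(T)$. We ask when \eqref{rec} itself is stable and how large its error is.

RLS is normally run with $\lambda$ near one. We therefore fix reference values $\mu_0>0$ and $\eta_0\ge0$, put $\m G_0=\m R+\eta_0\m L$, and call the parameters \emph{$\delta$-close} if $\max\{\eps,|\mu-\mu_0|,|\eta-\eta_0|\}\le\delta$. A fixed $\beta$ corresponds to $\eta_0=0$. The case $\eta_0>0$ describes strong cooperation, in which the graph penalty is comparable to the data term.

\section{The Stability Threshold of the Subgradient Method}

In this section, we define the threshold, prove convergence below it and prove divergence above it. The results are collected in Theorem \ref{main}.

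\subsection{Preliminaries of Large Deviations}

For a unit vector $\m v\in\mathbb R^D$, define
\begin{equation*}
\Lambda_{\m v}(\theta)=\log\E e^{\theta\m v^\T\m X(1)\m v},\qquad \Lambda^*_{\m v}(x)=\sup_{\theta\in\mathbb R}\{\theta x-\Lambda_{\m v}(\theta)\}\in[0,\infty].
\end{equation*}
Jensen's inequality gives $\Lambda_{\m v}(\theta)\ge\theta\m v^\T\m R\m v$, so $\Lambda_{\m v}^*(\m v^\T\m R\m v)=0$. We need the lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{dz}, which requires no exponential moments.

\begin{lem}[Cram\'er]\label{cramer}
If $x'<x$, then
$\liminf_{B\to\infty}\frac1B\log\mathbb P\big(\frac1B\sum_{t=1}^B\m v^\T\m X(t)\m v>x'\big)\ge-\Lambda^*_{\m v}(x)$.
\end{lem}

For $p>0$, define the threshold
\begin{equation}\label{threshold}
\mu_p(\eta)=\inf_{\|\m v\|=1}\ \inf_{x\ge0}\ \frac{1+\exp(\Lambda_{\m v}^*(x)/p)}{x+\eta\,\m v^\T\m L\m v},
\end{equation}
where a ratio with zero denominator is infinite. The formula balances two rates. Holding $\m v^\T\m S(t)\m v$ near $x$ costs a factor $e^{-\Lambda^*_{\m v}(x)}$ in probability per step, and it amplifies the error by $\mu(x+\eta\m v^\T\m L\m v)-1$ per step. We call the inputs \emph{sub-Gaussian} if $\E e^{\theta\tr\m X(1)}<\infty$ for some $\theta>0$.

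\begin{lem}\label{props}
Let $\m G\ne\m 0$.
\begin{enumerate}
\item[(i)] $\mu_p(\eta)\le2/\|\m G\|$. The inequality is strict if $\m v^\T\m X(1)\m v$ is not almost surely constant for some top eigenvector $\m v$ of $\m G$.
\item[(ii)] $\mu_p(\eta)>0$ if and only if the inputs are sub-Gaussian. In that case $\mu_p(\eta)\to2/\|\m G\|$ as $p\downarrow0$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $x=\m v^\T\m R\m v+y$. For $y\ge0$, only $\theta\ge0$ matters in the definition of $\Lambda^*_{\m v}(x)$.

(i) A top eigenvector and $y=0$ give the inequality. In the nonconstant case, fix $\theta_1>0$. By convexity and the strict Jensen inequality, there is $c>0$ with $\Lambda_{\m v}(\theta)-\theta\m v^\T\m R\m v\ge c\theta$ for $\theta\ge\theta_1$. Hence $\Lambda_{\m v}^*(x)\le\theta_1y$ for $0<y<c$. As $\theta_1$ is arbitrary, the ratio in \eqref{threshold} equals $(2+o(y))/(\|\m G\|+y)$, which is below $2/\|\m G\|$ for small $y>0$.

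(ii) If $\mu_p(\eta)>0$, then $\Lambda_{\m v}^*(x)>0$ for large $x$, so $\Lambda_{\m v}(\theta)<\infty$ for some $\theta>0$. Applying this to the coordinate vectors and using H\"older's inequality shows that the inputs are sub-Gaussian.

Conversely, sub-Gaussian inputs satisfy $\Lambda_{\m v}(\theta)\le\theta\m v^\T\m R\m v+C\theta^2$ for $0\le\theta\le\theta_0$, uniformly in $\m v$. Given $y_0>0$, put $\theta=\min\{\theta_0,y_0/(2C)\}$. If $y\le y_0$, the ratio is at least $2/(\|\m G\|+y_0)$. If $y>y_0$, then $\Lambda^*_{\m v}(x)\ge\theta y/2$, and the ratio is at least $(2+\theta y/(2p))/(\|\m G\|+y)$. Thus $\mu_p(\eta)\ge\min\{2/(\|\m G\|+y_0),\theta/(2p)\}$, which proves both remaining claims.
\end{proof}

\subsection{Development of a Bound for the Matrix Products}

The next inequality handles the dependence between successive matrices $\m S(t)$. Its proof combines the method of mixtures \cite{robbins} with a multiplicative drift argument of the kind used in \cite{km}. A maximum of $k$ functions costs only a factor $k^\eps$ per step.

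\begin{lem}\label{key}
Let $\ell_1,\dots,\ell_k$ be affine functions on symmetric matrices with $\E e^{\ell_j(\m X(1))}\le1$, and let $J=\max_j\ell_j$. For every $\lambda\in(0,1)$ and $0\le m\le T$,
\begin{equation*}
\E\exp\Big(\sum_{t=T-m+1}^TJ(\m S(t))\Big)\le k^{\eps m}\exp\big(\lambda^{T-m}J(\m 0)_+/\eps\big).
\end{equation*}
\end{lem}
\begin{proof}
Let $Z(t)=k^{-1}\sum_j\exp(\ell_j(\m S(t))/\eps)$, and let $\E_{t}$ be the conditional expectation given the inputs up to time $t$. Since $\ell_j(\m S(t))=\lambda\ell_j(\m S(t-1))+\eps\ell_j(\m X(t))$, concavity of $z\mapsto z^\lambda$ gives
\begin{equation*}
\E_{t-1}Z(t)\le\frac1k\sum_j\exp\big(\lambda\ell_j(\m S(t-1))/\eps\big)\le Z(t-1)^\lambda .
\end{equation*}
Hence $\E_{t-1}[Z(t)^a]\le Z(t-1)^{a\lambda}$ for $a\in[0,1]$. Apply this to $\prod_{t=T-m+1}^TZ(t)^\eps$, working backward from $t=T$. The exponent of the last remaining factor takes the values $1-\lambda,1-\lambda^2,\dots,1-\lambda^m$, all in $[0,1]$. Continuing to time zero yields
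\begin{equation*}
\E\prod_{t=T-m+1}^TZ(t)^\eps\le Z(0)^{\lambda^{T-m+1}(1-\lambda^m)} .
\end{equation*}
It remains to use $e^{J(\m S(t))}\le(kZ(t))^\eps$ and $Z(0)\le e^{J(\m 0)/\eps}$.
\end{proof}

Define $\bP_m(T)=\m A(T)\m A(T-1)\cdots\m A(T-m+1)$, with $\bP_0(T)=\m I$.

\begin{lem}\label{prod}
Suppose $\m G_0\succ\m 0$ and $\mu_0<\mu_p(\eta_0)$. There are $p'>p$, $r\in(0,1)$ and $\delta,C_0>0$ such that, for all $\delta$-close parameters, $\rho\le r$ and
\begin{equation*}
\|\bP_m(T)\|_{L^{p'}}\le r^m\exp\big(C_0\lambda^{T-m}/\eps\big),\qquad 0\le m\le T.
\end{equation*}
\end{lem}
\begin{proof}
Consider the functions $\ell(\m S)=\theta\m v^\T\m S\m v-\Lambda_{\m v}(\theta)$ with $\Lambda_{\m v}(\theta)<\infty$. Each satisfies $\E e^{\ell(\m X(1))}=1$. We claim that there are finitely many of them, with maximum $J$, and numbers $a,\delta>0$ and $p'>p$, such that
\begin{equation}\label{major}
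\|\m I-\mu(\m S+\eta\m L)\|^{p'}\le e^{J(\m S)-a}
\end{equation}
for all $\m S\succeq\m 0$ and all $\delta$-close parameters.

By Lemma \ref{props}(ii), we may include one function with $\theta>0$ for each coordinate vector. Their maximum grows at least linearly in $\|\m S\|$, because $\max_iS_{ii}\ge\|\m S\|/D$. So there is $b$ such that \eqref{major} holds whenever $\|\m S\|\ge b$, $p\le p'\le p+1$ and $a,\delta\le1$.

Now fix $\m S\succeq\m 0$ with $\|\m S\|\le b$. Choose a unit vector $\m v$ such that $\|\m I-\mu_0(\m S+\eta_0\m L)\|=|1-h|$, where $x=\m v^\T\m S\m v$ and $h=\mu_0(x+\eta_0\m v^\T\m L\m v)\ge0$. Some $\theta$ gives $|1-h|^p<e^{\ell(\m S)}$, as the following cases show.
\begin{itemize}
\item If $h>1$, then $\mu_0<\mu_p(\eta_0)$ implies $(h-1)^p<\exp\Lambda^*_{\m v}(x)$, and the definition of $\Lambda^*_{\m v}$ supplies $\theta$.
\item If $0<h\le1$, take $\theta=0$.
\item If $h=0$, then $x=0$ and $\m v^\T\m R\m v=\m v^\T\m G_0\m v>0$. Take $\theta=-1$, so that $\ell(\m S)=-\Lambda_{\m v}(-1)>0$.
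\end{itemize}
The inequality is strict, so \eqref{major} holds with this $\ell$ in place of $J$ on a neighborhood of $\m S$, provided $a$, $\delta$ and $p'-p$ are small. Compactness proves the claim.

Let $k$ be the number of functions, and reduce $\delta$ so that $\delta\log k\le a/2$. Lemma \ref{key} and \eqref{major} give the product bound with $r=e^{-a/(2p')}$. Finally, $\m 0\prec\mu_0\m G_0\prec2\m I$ by Lemma \ref{props}(i). Hence $\rho\le r$ after increasing $r<1$ and reducing $\delta$.
\end{proof}

\subsection{Convergence Analysis below the Threshold}

Suppose $\m G_0\succ\m 0$ and $\mu_0<\mu_p(\eta_0)$, and let the parameters be $\delta$-close, with $\delta\le\mu_0/2$ as in Lemma \ref{prod}. In this subsection, $C$ denotes constants that depend only on $p,\mu_0,\eta_0$, the graph and the laws of the inputs and noises.

Fix $q\ge2$ with $1/p'+2/q\le1/p$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum_ta_tY_t\|_{L^q}\le C_q\|Y_1\|_{L^q}(\sum_ta_t^2)^{1/2}$ for centered i.i.d. scalars $Y_t$. Applying this entrywise, and using $\bz(t)-\bz(t-1)=\eps(\bx(t)-\bz(t-1))$, we obtain
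\begin{equation}\label{mz}
\|\m S(t)-\m R\|_{L^q}\le C(\sqrt\eps+\lambda^t),\qquad\|\bz(t)\|_{L^q}\le C\sqrt\eps,\qquad\|\bz(t)-\bz(t-m)\|_{L^q}\le Cm\eps .
\end{equation}
Iterating \eqref{rec} gives
\begin{equation}\label{unroll}
\m f(T)=-\bP_T(T)\wt+\mu\sum_{m=0}^{T-1}\bP_m(T)\big[\bz(T-m)-\m b(T-m)\big].
\end{equation}
The first term tends to zero in $L^p$ by Lemma \ref{prod}. For the sum, we use
\begin{equation*}
\bP_m(T)-\Ab^m=-\mu\sum_{j=0}^{m-1}\bP_j(T)\big(\m S(T-j)-\m R\big)\Ab^{m-1-j}.
\end{equation*}
By H\"older's inequality, Lemma \ref{prod} and \eqref{mz}, every random vector $\m y$ satisfies
\begin{equation*}
\big\|(\bP_m(T)-\Ab^m)\m y\big\|_{L^p}\le Cmr^m\big(\sqrt\eps+\lambda^{T-m}\big)e^{C_0\lambda^{T-m}/\eps}\|\m y\|_{L^q}.
\end{equation*}
Sum over $m$, taking $p$-th powers first if $p<1$. For fixed $\lambda$, dominated convergence yields
\begin{equation}\label{replace}
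\limsup_{T\to\infty}\Big\|\sum_{m=0}^{T-1}(\bP_m(T)-\Ab^m)\m y(T-m)\Big\|_{L^p}\le C\sqrt\eps\,\sup_t\|\m y(t)\|_{L^q}
\end{equation}
for every process $\m y(t)$. No independence is needed here.

We have $\|\m b(t)\|\le\bar b:=\eta\|\m L\wt\|+\tau\sqrt D$ and $\mu\sum_{m\ge0}\Ab^m=\m G^{-1}$. Apply \eqref{replace} to $\bz$ and $\m b$ in \eqref{unroll}. Then replace $\bz(T-m)$ by $\bz(T)$, which costs $C\eps$ by \eqref{mz}, and drop the sign terms, which costs $C\tau$. The result is
\begin{equation}\label{expansion}
\limsup_{T\to\infty}\big\|\m f(T)-\m G^{-1}(\bz(T)-\eta\m L\wt)\big\|_{L^p}\le C\big(\eps+\eps\gamma+\sqrt\eps\,\eta\|\m L\wt\|\big).
\end{equation}

If $p\ge1$, we may take expectations in \eqref{unroll}. The products depend only on the inputs, so $\E[\bP_m(T)\bz(T-m)]=\m 0$. Using \eqref{replace} for $\m b$ alone gives
\begin{equation}\label{mean}
\limsup_{T\to\infty}\Big\|\E\m f(T)+\mu\sum_{m=0}^{T-1}\Ab^m\,\E\m b(T-m)\Big\|\le C\sqrt\eps\,\bar b .
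\end{equation}
Since $\mu/(1-\rho)\ge\mu_0/2$, it follows that $\limsup_T\|\E\m f(T)\|\le(1+C\sqrt\eps)\mu\bar b/(1-\rho)$. Here $\mu\bar b=\alpha(4\beta\|\m L\wt\|+\gamma\sqrt D)$.

\subsection{Divergence Analysis above the Threshold}

Suppose now that $\mu_0>\mu_p(\eta_0)$, that $\m R\succ\m 0$, and that every $e_n(t)$ has unbounded support. By \eqref{threshold}, we can choose a unit vector $\m v$ and numbers $x'<x$, $r>1$ and $c$ with
\begin{equation}\label{choice}
\mu_0(x'+\eta_0\m v^\T\m L\m v)-1>r,\qquad\Lambda^*_{\m v}(x)<c<p\log r .
\end{equation}
We construct an event of probability at least a constant times $e^{-cT}$ on which the error is at least a constant times $r^T$.

\subsubsection{Unfavorable blocks of data}
By Lemma \ref{cramer} and monotone convergence, there are $B_0$ and $b$ such that the event
\begin{equation*}
\mathcal E_0=\Big\{\frac1{B_0}\sum_{t\le B_0}\m v^\T\m X(t)\m v>x',\quad\|\m X(t)\|,\|\bx(t)\|\le b\ \text{ for }t\le B_0\Big\}
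\end{equation*}
has probability greater than $e^{-cB_0}$. Put $\Xb=\E[B_0^{-1}\sum_{t\le B_0}\m X(t)\mid\mathcal E_0]$ and $\m A_*=\m I-\mu_0(\Xb+\eta_0\m L)$. The eigenvalues of $\m A_*$ are at most one. By \eqref{choice}, the smallest is $-\rho_*$ with $\rho_*>r$.

Given that $j$ consecutive copies of $\mathcal E_0$ occur, their block averages are bounded and i.i.d. with mean $\Xb$. So for any $\delta_1>0$, the law of large numbers provides $B=jB_0$ such that
\begin{equation}\label{block}
\mathbb P\Big(\Big\|\frac1B\sum_{t\le B}\m X(t)-\Xb\Big\|\le\delta_1,\quad\|\m X(t)\|,\|\bx(t)\|\le b\ \text{ for }t\le B\Big)\ge\frac12\mathbb P(\mathcal E_0)^j\ge e^{-cB}.
\end{equation}
We call a block of $B$ consecutive samples with this property \emph{unfavorable}. The number $\delta_1$ is chosen next.

\subsubsection{An expanding cone}
By \eqref{rec}, the state $\m y(t)=(\m f(t),\mu\bz(t))$ satisfies
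\begin{equation}\label{state}
\m y(t)=\begin{bmatrix}\m A(t)&\lambda\m I\\ \m 0&\lambda\m I\end{bmatrix}\m y(t-1)+\mu\begin{bmatrix}\eps\bx(t)-\m b(t)\\ \eps\bx(t)\end{bmatrix}.
\end{equation}
Let $\mathcal A$ be the matrix in \eqref{state} with $\m A_*$ and $1$ in place of $\m A(t)$ and $\lambda$. Let $\m P_*$ be the orthogonal projection onto the eigenspace of $\m A_*$ for $-\rho_*$. Split any $\m y=(\m f,\m z)$ as $\m y'+\m y''$, where
\begin{equation*}
\m y'=\Big(\m P_*\Big(\m f-\frac{\m z}{1+\rho_*}\Big),\m 0\Big).
\end{equation*}
The map $\m y\mapsto\m y'$ is a projection, and $(\mathcal A\m y)'=\mathcal A\m y'=-\rho_*\m y'$. On its kernel, all eigenvalues of $\mathcal A$ lie in $(-\rho_*,1]$. Hence there are a norm $|\cdot|$ and a number $\rho''<\rho_*$ with $|\mathcal A\m y''|\le\rho''|\m y''|$ for all $\m y$.

Regard $\m u_n(t)$ as a vector in the $n$-th block of $\mathbb R^D$. Since $\m R\succ\m 0$, the supports of these random vectors span $\mathbb R^D$. So there are a node $n$ and a point $\m a_0$ in the support of $\m u_n(1)$ with $\m P_*\m a_0\ne\m 0$, and then $(\m a_0,\m a_0)'\ne\m 0$. Choose $\Gamma>0$ and a closed ball $\mathcal O$ around $\m a_0$ such that $(\m a,\m a)$ lies in the interior of the symmetric cone
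\begin{equation*}
\mathcal K=\{\m y:|\m y''|\le\Gamma|\m y'|\}
\end{equation*}
for all $\m a\in\mathcal O$. Choose $b'\ge b$ with $\mathbb P(\m u_n(1)\in\mathcal O,\|\m X(1)\|\le b')>0$.

Take $\delta_2>0$ with $\rho_*-\delta_2\ge r$ and $\rho''\Gamma+\delta_2\le\Gamma(\rho_*-\delta_2)$. If $\m y\in\mathcal K$ and both parts of a vector $\m z$ have norm at most $\delta_2|\m y'|$, then $\mathcal A\m y+\m z\in\mathcal K$ and $|(\mathcal A\m y+\m z)'|\ge r|\m y'|$. We can therefore fix $\delta_1>0$ such that, for $\delta_1$-close parameters,
\begin{equation}\label{cone}
\left.\begin{array}{l}\|\m S(t)-\Xb\|\le3\delta_1,\quad\|\bx(t)\|\le b,\\ \m y(t-1)\in\mathcal K,\quad|\m y'(t-1)|\ge Y_0\end{array}\right\}\ \Longrightarrow\ \m y(t)\in\mathcal K,\quad|\m y'(t)|\ge r|\m y'(t-1)| .
\end{equation}
Indeed, a small $\delta_1$ makes the matrix in \eqref{state} close to $\mathcal A$, and a large $Y_0>0$ absorbs the bounded last term of \eqref{state}. Only $Y_0$ depends on $\gamma$ and $\wt$.

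\subsubsection{The divergence event}
Fix $B$ by \eqref{block}, and take $\delta\le\delta_1$ with $4\delta b'(B+1)\le\delta_1$. Given $\delta$-close parameters, choose $t_0$ such that $B$ divides $t_0-1$ and $\lambda^{t_0}b\le\delta_1$. For $T>t_0$, impose three independent requirements.
\begin{itemize}
\item The blocks that partition $\{1,\dots,t_0-1\}$ are unfavorable.
\item At time $t_0$, we have $\m u_n(t_0)\in\mathcal O$ and $\|\m X(t_0)\|\le b'$, the noise vector lies in a fixed bounded set, and $|e_n(t_0)|$ exceeds a large constant.
\item The $\lceil(T-t_0)/B\rceil$ blocks after $t_0$ are unfavorable.
\end{itemize}
The first requirement bounds $\m y(t_0-1)$. Once the noises at the other nodes are bounded, $\m y(t_0)$ equals $\mu\eps e_n(t_0)(\m u_n(t_0),\m u_n(t_0))$ plus a term with a bound that does not involve $e_n(t_0)$. As $e_n(t_0)$ has unbounded support, the second requirement can be arranged to have positive probability and to ensure $\m y(t_0)\in\mathcal K$ and $|\m y'(t_0)|\ge Y_0$. The whole event has probability at least $c_1e^{-cT}$, with $c_1>0$ independent of $T$.

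On this event, let $\widehat{\m X}(t)$ be the average of $\m X$ over the block containing $t$, and put $\widehat{\m X}(t_0)=\Xb$. The partial sums of $\m X(t)-\widehat{\m X}(t)$ have norm at most $2b'(B+1)$. Summation by parts gives
\begin{equation*}
\|\m S(t)-\Xb\|\le\delta_1+\lambda^tb+4\eps b'(B+1)\le3\delta_1,\qquad t_0\le t\le T .
\end{equation*}
Thus \eqref{cone} applies at each step, and $|\m y'(T)|\ge Y_0r^{T-t_0}$. Since $\bz(T)$ is bounded uniformly in $T$ on the event, $\|\m f(T)\|\ge c_2r^T$ for some $c_2>0$ and all large $T$. Consequently $\E\|\m f(T)\|^p\ge c_1c_2^p\,e^{(p\log r-c)T}$, and the exponent is positive by \eqref{choice}.

Subsections III-C and III-D together establish the main result.

\begin{thm}\label{main}
Consider the method \eqref{algo} under Assumptions 1--3. Let $p>0$, $\mu_0>0$ and $\eta_0\ge0$.
\begin{enumerate}
\item[(a)] Suppose $\mu_0<\mu_p(\eta_0)$ and $\m R+\eta_0\m L\succ\m 0$. There are $\delta,C>0$ such that the $L^p$ expansion \eqref{expansion} holds for all $\delta$-close parameters, all $\gamma$ and all $\wt$. In particular, $\sup_T\E\|\m f(T)\|^p<\infty$. If $p\ge1$, then also
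\begin{equation}\label{new}
\limsup_{T\to\infty}\|\E\m f(T)\|\le\big(1+C\sqrt{1-\lambda}\big)\frac{\alpha}{1-\rho}\Big(4\beta\|\m L\wt\|+\gamma\sqrt{NM}\Big).
\end{equation}
\item[(b)] Suppose $\mu_0>\mu_p(\eta_0)$, $\m R\succ\m 0$, and the noises have unbounded support. There is $\delta>0$ such that, for all $\delta$-close parameters, all $\gamma$ and all $\wt$,
\begin{equation*}
\liminf_{T\to\infty}\frac1T\log\E\|\m f(T)\|^p>0 .
\end{equation*}
\end{enumerate}
\end{thm}

\begin{rem}
Since $\|\m L\wt\|\le2\sqrt N\max_n|\Omega_n|\max_n\|\wt_n\|$, the bound \eqref{new} implies \eqref{old} up to a factor tending to one. Its graph term depends only on the differences between neighbors. Its proof uses only that the noises are integrable, centered and independent of the inputs.

The degree condition in \eqref{oldcond} is not needed. For $\eta_0>0$, the condition $\m G_0\succ\m 0$ says that $\sum_n\m R_n\succ\m 0$ on each connected component, a cooperative excitation condition in the spirit of \cite{gan}. It cannot be dropped. If $\m G\m v=\m 0$ with $\m v\neq\m 0$, then all the vectors $\wt+a\m v$, $a\in\mathbb R$, produce the same data and the same value of $\m L\wt$.
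\end{rem}

\begin{rem}
For sub-Gaussian inputs and $\m G_0\succ\m 0$, Lemma \ref{props}(ii) shows that every $\mu_0<2/\|\m G_0\|$ is covered by part (a) for some $p>0$. By Markov's inequality, the expansion then holds in probability on the whole step size range of \cite{cao}. In this range, the divergence in part (b) is carried by rare events, which simulations can miss. A similar gap between typical and mean square behavior is known for LMS \cite{nascimento}. If the inputs are not sub-Gaussian, then $\mu_p(\eta_0)=0$, and every $\mu_0>0$ lies above the threshold.
\end{rem}

\section{The Steady-State Error of the Subgradient Method}

In this section, we first compute the leading terms of the error. We then give a bound for finite memory in which the dependence on $N$ and $M$ is explicit.

\subsection{Exact Bias and Mean Square Deviation}

Let $\m V=\diag(\sigma_n^2\m R_n)$, the covariance of $\bx(t)$. The vector $\bz(T)$ is centered and its covariance tends to $\eps\m V/(1+\lambda)$. Therefore $\E\|\m G^{-1}(\bz(T)-\eta\m L\wt)\|^2$ tends to
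\begin{equation*}
\mathcal M=\frac{1-\lambda}{1+\lambda}\tr(\m G^{-1}\m V\m G^{-1})+\eta^2\|\m G^{-1}\m L\wt\|^2 .
\end{equation*}
By the triangle inequality, \eqref{expansion} with $p=2$ bounds the gap between $\|\m f(T)\|_{L^2}$ and $\sqrt{\mathcal M}$.

For the bias, fix $\beta,\gamma,\wt$ and $\mu<\mu_1(0)$, and suppose $\m V\succ\m 0$. All limits below are taken first in $T$ and then as $\lambda\uparrow1$. Now $\eta,\tau$ and $\bar b$ are $O(\eps)$, so \eqref{expansion} gives
\begin{equation*}
\limsup_{T\to\infty}\|\m f(T)-\m R^{-1}\bz(T)\|_{L^1}=O(\eps).
\end{equation*}
By Lyapunov's central limit theorem, $\m f(T)/\sqrt\eps$ converges in law to $\mathcal N(\m 0,\m R^{-1}\m V\m R^{-1}/2)$, which is nondegenerate. At a nonzero entry of $\wt$, the expected sign of the estimate thus tends to the true sign. At a zero entry it tends to zero, because the limit law is symmetric and has no atom. Hence $\E\m b(T)/\eps$ tends to $2\beta\m L\wt+(\gamma/2)\sgn_0\wt$, where $\sgn_0$ is the sign function with $\sgn_0(0)=0$. Substitute this into \eqref{mean}, whose right side is $O(\eps^{3/2})$, and use $\rho\le r<1$ and $\m G\to\m R$. We arrive at the following theorem.

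\begin{thm}\label{exact}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] In the setting of Theorem \ref{main}(a) with $p=2$,
\begin{equation*}
\limsup_{T\to\infty}\Big|\|\m f(T)\|_{L^2}-\sqrt{\mathcal M}\Big|\le C\big(\eps+\eps\gamma+\sqrt\eps\,\eta\|\m L\wt\|\big).
\end{equation*}
\item[(b)] Suppose $\m V\succ\m 0$. Fix $\beta,\gamma,\wt$ and $0<\mu<\mu_1(0)$, and let $\alpha=\mu(1-\lambda)/2$. Then
\begin{equation*}
\lim_{\lambda\uparrow1}\ \limsup_{T\to\infty}\Big\|\frac{\E\m f(T)}{1-\lambda}+\m R^{-1}\Big(2\beta\m L\wt+\frac\gamma2\sgn_0\wt\Big)\Big\|=0 .
\end{equation*}
\end{enumerate}
\end{thm}

\begin{rem}
Part (b) identifies the leading term of the quantity bounded in \eqref{old}. Its $\ell_1$ part involves only the nonzero entries of $\wt$, whereas \eqref{old} counts all $NM$ entries. In part (a), the relative error vanishes as $\lambda\uparrow1$ if $\m V\neq\m 0$ and $\gamma=o(\eps^{-1/2})$. Neither leading term depends on the step size.
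\end{rem}

\subsection{The Gains from Sparsity and Cooperation}

Sparsity reduces the leading error only when $\gamma$ is of order $\eps^{-1/2}$ or more. To treat this case, we quantify the tails and the structure of the weight vectors.

\begin{assump}\label{tails}
There are $\kappa\ge\|\m R\|$ and $\sigma>0$ such that, for every $n$, every unit $\m v\in\mathbb R^M$ and $|\theta|\le1/\kappa$,
\begin{equation*}
\log\E\exp\big(\theta[(\m v^\T\m u_n(t))^2-\m v^\T\m R_n\m v]\big)\le\kappa^2\theta^2,
\end{equation*}
and $\E e^{\theta e_n(t)}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$.
\end{assump}
\begin{assump}\label{groups}
The vector $\wt$ has at most $Ns$ nonzero entries, where $1\le s\le M$. The nodes can be split into $K$ groups of equal size, each inducing a subgraph whose second smallest Laplacian eigenvalue is at least $\nu>0$. For $K=N$, we set $\nu=\infty$.
\end{assump}

Centered Gaussian inputs satisfy Assumption \ref{tails} with $\kappa=4\|\m R\|$. The choice $K=N$ is always possible, and $K=1$ is possible on every connected graph. Put $g=\lambda_{\min}(\m G)$ and $l=\log(eM/s)$. Testing $\m G$ on a vector in the kernel of $\m L$ shows that $g\le\kappa$. We suppose $g>0$ and
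\begin{equation}\label{tuning}
\eps\log(2N9^M)\le\frac{g^2}{1024\kappa^2},\qquad\mu\le\min\Big\{\frac g{512\kappa^2},\frac{\sqrt{s/M}}{\|\m G\|}\Big\},\qquad\gamma=4\sigma\sqrt{\frac{2\kappa Kl}{\eps N}} .
\end{equation}
Write $a=\mu g\le1/512$, $\chi=\|\m G\|/g$ and $\Delta(t)=\|\m S(t)-\m R\|$. In this subsection, $C$ denotes absolute constants.

\subsubsection{Fluctuation of the correlation matrices}
The unit sphere of $\mathbb R^M$ contains a set $\mathcal N$ of at most $9^M$ points such that $\|\m Y\|\le2\max_{\m v\in\mathcal N}|\m v^\T\m Y\m v|$ for all symmetric $\m Y$ \cite[Lemmas 5.2 and 5.4]{vershynin}. Set $\theta=g/(32\kappa^2)$. Apply Lemma \ref{key} to the $k\le2N9^M$ functions $\pm\theta\m v^\T(\m S_n-\m R_n)\m v-\kappa^2\theta^2$, where $\m v\in\mathcal N$ and $\m S_n$ is the $n$-th diagonal block of $\m S$. We have $J(\m S(t))\ge\theta\Delta(t)/2-\kappa^2\theta^2$, $J(\m 0)\le1$ and $\eps\log k\le\kappa^2\theta^2$. Hence
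\begin{equation*}
\E\exp\Big(\frac\theta2\sum_{t=T-m+1}^T\Delta(t)\Big)\le\exp\big(2m\kappa^2\theta^2+\lambda^{T-m}/\eps\big).
\end{equation*}
Jensen's inequality with the exponent $16\mu/\theta\le1$ gives
\begin{equation}\label{fluct}
\E\exp\Big(8\mu\sum_{t=T-m+1}^T\Delta(t)\Big)\le\exp\big(am+\lambda^{T-m}/\eps\big).
\end{equation}

\subsubsection{A recursion that absorbs the sign term}
Let $\mathcal Q=[-2\alpha\gamma,2\alpha\gamma]^D$ and $c_0=2\alpha\gamma\sqrt D$. Define
\begin{equation*}
U(t)^2=\dist(\m f(t),\mathcal Q)^2+c_0^2,\qquad\|\m x\|_*^2=\frac{\m x^\T\m G^{-1}\m x}g,\qquad H(t)=\min_{\m z\in\partial\|\wt\|_1}\|\bz(t)-\eta\m L\wt-\tau\m z\|_* ,
\end{equation*}
where $\partial\|\wt\|_1$ is the subdifferential of the $\ell_1$ norm at $\wt$. Then $\|\m f(t)\|\le\sqrt2\,U(t)$.

Let $\m z$ attain the minimum and put $\m h=\bz(t)-\eta\m L\wt-\tau\m z$. Write $\m f(t-1)=\m y+\m d$, where $\m d$ is the projection of $\m f(t-1)$ onto $\mathcal Q$. The vector $\m c=\alpha\gamma(\sgn\m w(t-1)-\m z)$ lies in $\mathcal Q$. By monotonicity of the subdifferential, no entry of $\m c$ has sign opposite to the same entry of $\m d$. Therefore $\m d-\m c\in\mathcal Q$. Moreover, \eqref{rec} can be written as
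\begin{equation*}
\m f(t)=(\m d-\m c)+\big[\Ab\m y+\mu(\m h-\m G\m d)\big]-\mu(\m S(t)-\m R)\m f(t-1).
\end{equation*}
Since $a\m I\preceq\mu\m G\preceq\m I$, convexity of the square in an eigenbasis of $\m G$ gives $\|\Ab\m y+\mu\m x\|^2\le(1-a)\|\m y\|^2+a\|\m x\|_*^2$ for every $\m x$. Also $\|\m h-\m G\m d\|_*\le H(t)+\sqrt\chi\,c_0$. Consequently
\begin{equation*}
U(t)\le W+\sqrt2\,\mu\Delta(t)U(t-1),\qquad W^2:=(1-a)U(t-1)^2+a\big(2H(t)^2+3\chi c_0^2\big).
\end{equation*}
As $U(t-1)\le\sqrt2\,W$, we get
\begin{equation*}
U(t)^2\le e^{4\mu\Delta(t)}\Big[e^{-a}U(t-1)^2+a\big(2H(t)^2+3\chi c_0^2\big)\Big].
\end{equation*}
Iterate this inequality, and bound the expectation of each term by the Cauchy--Schwarz inequality and \eqref{fluct}. The initial term vanishes as $T\to\infty$. Since $\sum_{m\ge1}ae^{-a(m-1)}e^{am/2}\le2e^a\le3$, dominated convergence yields
\begin{equation}\label{oracle}
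\limsup_{T\to\infty}\E\|\m f(T)\|^2\le12\sup_t\|H(t)\|_{L^4}^2+72\chi\alpha^2\gamma^2D .
\end{equation}

\subsubsection{The distance to the subdifferential}
Bounding an error by the distance from the noise to a scaled subdifferential is a known device in denoising \cite{oymak}. Here we first average the noise over each group. Let $\m P$ be the orthogonal projection that performs this averaging. We have $\m G\succeq g\m I$ and $\m G\succeq\eta\m L$, and $\m L\succeq\nu(\m I-\m P)$ if $K<N$. Using $\sqrt g\,\|\m x\|_*=\max\{\m x^\T\m y:\m y^\T\m G\m y\le1\}$, we obtain
\begin{equation}\label{split}
H(t)\le\frac1g\dist\big(\m P\bz(t),\tau\partial\|\wt\|_1\big)+\frac{\|\bz(t)\|}{\sqrt{g\eta\nu}}+\sqrt{\frac{\eta\,\wt^\T\m L\wt}g}.
\end{equation}

Put $\omega^2=\sigma^2\kappa\eps K/N$, so that $\tau=2\sqrt{2l}\,\omega$. Let $Z$ be an entry of $\m P\bz(T)$. Let $Y(t)$ be the average, over the corresponding group, of the squares of the corresponding input entry. Assumption \ref{tails} and convexity give $\E e^{xY(t)}\le e^{2\kappa x}$ for $0\le x\le1/\kappa$. Conditioning on the inputs, we find for $\theta^2\le2/\eps$ that
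\begin{equation*}
\E e^{\theta Z/\omega}\le\prod_{t\le T}\E\exp\Big(\frac{\theta^2\eps\lambda^{2(T-t)}}{2\kappa}Y(t)\Big)\le e^{\theta^2}.
\end{equation*}
Taking $\theta=\pm1$ gives $\|Z\|_{L^4}\le C\omega$. The same computation for single nodes gives $\|\bz(T)\|_{L^4}^2\le C\sigma^2\kappa\eps D$. Since $l\le M$, \eqref{tuning} also allows $\theta=\pm\sqrt{2l}$. With $x_+^4\le24e^x$, this gives
\begin{equation*}
\E(|Z|-\tau)_+^4\le48\,\omega^4e^{-2l}\le48\,\omega^4(s/M)^2 .
\end{equation*}
In the squared distance in \eqref{split}, a zero entry of $\wt$ contributes $(|Z|-\tau)_+^2$, and a nonzero entry contributes at most $(|Z|+\tau)^2$. By Minkowski's inequality, the squared $L^4$ norm of that distance is at most $CNsl\omega^2$. Finally, \eqref{tuning} gives $\chi\alpha^2\gamma^2D=\chi\mu^2\tau^2NM\le8Nsl\omega^2/g^2$. Inserting these estimates into \eqref{oracle} proves the following theorem.

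\begin{thm}\label{sparse}
Let Assumptions 1--5 hold, let $g=\lambda_{\min}(\m R+\eta\m L)>0$, and let the parameters satisfy \eqref{tuning}. Then, with an absolute constant $C$,
\begin{equation*}
\limsup_{T\to\infty}\E\|\m f(T)\|^2\le C\Big[\sigma^2\kappa(1-\lambda)\Big(\frac{Ks\log(eM/s)}{g^2}+\frac{NM}{g\eta\nu}\Big)+\frac{\eta\,\wt^\T\m L\wt}g\Big].
\end{equation*}
\end{thm}

\begin{rem}
Consider standard Gaussian inputs and Gaussian noises of variance $\sigma^2$. Then $g=1$ and $\kappa=4$, and a memory $1/\eps$ of order $M+\log N$ suffices. With fixed $\beta$ and $\gamma$, Theorem \ref{exact} gives a total deviation asymptotic to $\sigma^2\eps NM/2$. Theorem \ref{sparse} with $K=N$ and small $\eta$ replaces the order $NM$ by $Ns\log(eM/s)$. On a connected graph, $K=1$ and $\eta=NM/(\nu s)$ reduce it to $s\log(eM/s)$, at the cost of the term $\eta\wt^\T\m L\wt$. Per node, this is the usual sparse regression rate for $N/\eps$ pooled samples.

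Centralized rates through a graph penalty were obtained in \cite{ji} for a fixed data set and a single task. That work allows fewer samples than unknowns, which \eqref{tuning} does not. Theorem \ref{sparse} concerns streaming data, distinct tasks and one subgradient step per sample.
\end{rem}

\section{Numerical Evaluation}

This section evaluates two cases analytically. No simulation is used.

\subsection{Gaussian Inputs}

Let $\m u_n(t)\sim\mathcal N(\m 0,\m R_n)$ with $\m R\succ\m 0$, and let $\beta$ be fixed, so that $\eta_0=0$. For a unit $\m v\in\mathbb R^D$, the variable $\m v^\T\m X(1)\m v$ is a convex combination of squares of centered Gaussians with variances at most $\|\m R\|$. By convexity,
\begin{equation*}
\Lambda_{\m v}(\theta)\le-\tfrac12\log(1-2\theta\|\m R\|),\qquad0\le\theta<1/(2\|\m R\|).
\end{equation*}
Thus $\Lambda^*_{\m v}(y\|\m R\|)\ge(y-1-\log y)/2$ for $y\ge1$, with equality for a top eigenvector of $\m R$ supported on one node. Values $y<1$ give a ratio above $2/\|\m R\|$ in \eqref{threshold} and can be ignored. Therefore
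\begin{equation*}
\mu_p(0)=\frac{c_p^{\rm G}}{\max_n\|\m R_n\|},\qquad c_p^{\rm G}=\min_{y\ge1}\frac{1+(e^{y-1}/y)^{1/(2p)}}y .
\end{equation*}
Numerically, $c_1^{\rm G}\approx0.810$, $c_2^{\rm G}\approx0.535$ and $c_4^{\rm G}\approx0.325$. These constants do not depend on $N$, $M$ or the graph. As $\lambda\uparrow1$, the mean square threshold is $\alpha\approx0.267(1-\lambda)/\|\m R\|$, whereas \eqref{oldcond} allows step sizes up to $(1-\lambda)/\|\m R\|$.

\subsection{Divergence of the Mean under the Earlier Conditions}

Theorem \ref{main}(b) concerns $\E\|\m f(T)\|^p$. We now show that $\|\E\m f(T)\|$ can diverge as well. Take $N=M=1$, $\widetilde w=0$, no noise, and $\sgn(0)=1$, a choice permitted in \cite{cao}. Let $u(t)^2$ equal $0.8$ or $1.2$ with equal probability. Let $\mu=1.95$, and fix any $\lambda\in[0.9,1)$ and $\gamma>0$. Both conditions in \eqref{oldcond} hold.

Put $c=\alpha\gamma$, $h_t=\mu S(t)$ and $y_t=(-1)^tw(t)$. Then $y_1=c$, and $y_t=(h_t-1)y_{t-1}+c$ whenever $y_{t-1}>0$. Also $0.8m_t\le h_t\le1.2m_t$, where $m_t=\mu(1-\lambda^t)$ is increasing.

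We check by induction that $y_T>0$ for all $T\ge1$. This is clear if $h_T\ge1$. If $h_T<1$, then $m_T<1.25$, so $h_t<1.5$ for all $t\le T$, and hence $y_{T-1}\le2c$. If some earlier $h_t$ exceeds one, then $h_T>2/3$ and $y_T>c/3$. Otherwise $y_{T-1}\le c$ and $y_T\ge h_Tc>0$.

Since $0.8\mu=1.56$, there is a deterministic $t_0$ with $h_t>1$ for all $t\ge t_0$. Thus
\begin{equation*}
|\E f(T)|=\E y_T\ge c\,\E\prod_{t=t_0+1}^T(h_t-1).
\end{equation*}
Let $\mathbb Q$ be the i.i.d. law under which $u(t)^2=1.2$ with probability $0.7$. Its relative entropy per sample is $0.7\log1.4+0.3\log0.6<0.0823$. A change of measure and Jensen's inequality give
\begin{equation*}
\log|\E f(T)|\ge\log c+\sum_{t=t_0+1}^T\E_{\mathbb Q}\log(h_t-1)-0.0823\,T .
\end{equation*}
Under $\mathbb Q$, the mean of $h_t-1$ tends to $1.106$ and its smallest possible value tends to $0.56$. Its variance is at most $1.95^2\cdot0.0336\,\eps/(1+\lambda)<0.0068$. Taylor's theorem now yields
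\begin{equation*}
\liminf_{T\to\infty}\frac1T\log|\E f(T)|\ge\log1.106-\frac{0.0068}{2\cdot0.56^2}-0.0823>0.007 .
\end{equation*}
So \eqref{oldcond} does not imply \eqref{old} for the actual algorithm, however close $\lambda$ is to one.

\section{Conclusion}

We analyzed the decentralized online subgradient method for sparse multitask RLS without replacing its correlation matrices by their means. As the forgetting factor tends to one, the stability threshold for the $p$-th moment is given by \eqref{threshold}. Below the threshold, we sharpened the mean error bound of Cao and Liu and computed the leading terms of the bias and of the mean square deviation. A further bound shows how sparsity and cooperation reduce the error at finite memory. The boundary case $\mu_0=\mu_p(\eta_0)$ and time-varying weight vectors are not treated. The exact threshold for $\|\E\m f(T)\|$, where cancellations can occur, also remains open.

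\end{document}
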